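\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{listings}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\makeatletter
\renewcommand\@biblabel[1]{\relax}
\makeatother

\begin{document}

\title{A fast algorithm for optimal propensity score matching and other Monge assignment problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an algorithm which finds an optimal partial matching for an arbitrary Monge cost matrix in nearly linear time. For $N$ subjects and integer costs bounded by $U$, it takes $O(N\log N\log(NU))$ operations. For arbitrary real costs, a variant finds the exact optimum in $N^{1+o(1)}$ operations. This solves optimal matching on a scalar score for every convex cost of the within-pair difference, under a Lipschitz caliper, and with an individual penalty for each discarded subject.

For integer data, nearly linear bounds are also obtained for the Monge transportation problem with convex penalties on the margins. That problem includes matching with a prescribed number of pairs, $1$-to-$n$ matching, and full matching. Fine balance and mean balance constraints are treated as well.
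\end{abstract}

\section*{Introduction}

In propensity score matching (Rosenbaum and Rubin, 1983), each subject of an observational study is represented by one number, the estimated probability of treatment, and treated subjects are paired with controls whose numbers are close. A caliper forbids pairs that are too far apart. Usually some subjects of both groups stay unmatched. A good matching has many pairs and a small total within-pair cost. It can be found by network flow methods (Rosenbaum, 1989, 2012; Hansen and Klopfer, 2006), but for $N$ subjects the network may have of order $N^2$ arcs. Large studies therefore often rely on greedy matching.

Ruzankin (2017) solved two parts of this problem in $O(N)$ operations for sorted scores. One pass through the data gives the largest number of pairs under a Lipschitz caliper. Once the subjects to be matched have been selected, pairing them in sorted order minimizes every convex cost. As he observed, what remains of optimal matching is the selection of the two subsets. The present paper shows how to make that selection in nearly linear time.

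The only property of the costs $C_{ij}$ that we use is the Monge inequality
\begin{equation}\label{monge}
C_{ij}+C_{i'j'}\le C_{ij'}+C_{i'j}\quad\mbox{for } i<i',\ j<j'.
\end{equation}
Thus the results concern Monge assignment and transportation problems in general (see Burkard et al., 1996, for a survey). When all row and column sums are prescribed, such problems are solved in linear time by the north-west corner rule (Hoffman, 1963). When rows and columns may be left out, the standard method is dynamic programming over the whole matrix.

Faster methods are known for special costs. For the cost $|x-y|$ on the line, $O(N\log N)$ operations suffice if the smaller group is matched completely (Karp and Li, 1975), if the number of pairs is prescribed (Chapel and Tavenard, 2025), or if the subjects carry individual penalties (Park and Oh, 2026). Aggarwal et al.\ (1995) obtained a nearly linear bound for Monge matrices with unimodal rows, the smaller group being matched completely. Individual penalties destroy that unimodality. For pair rewards of the form $a_i+x_iy_j$, Domani\c{c} et al.\ (2016) obtained $O(N^{3/2}\log^2N)$. Angrick et al.\ (2026) treat the cost $|x-y|^p$ with integer $p$, for all numbers of pairs at once, in $O(pN\log^2N)$ operations. The algorithm of Bai et al.\ (2023) for more general convex costs is quadratic in the worst case, and convex penalties on the margins have been handled by iterative approximation (S\'ejourn\'e et al., 2022). We know of no earlier nearly linear algorithm for general Monge matrices, even when only columns may be left out.

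The main new tool is a test which decides, in one pass and without solving any matching problem, whether the first column contributes more than a given price to the optimum. Passing prices along a sorted matching is familiar from assignment models in economics (Sattinger, 1993), and the correctness of the test rests on an inequality of Shapley (1962). Logarithmically many tests show where an optimal matching can be cut in two. We then recurse on the parts, as Hirschberg (1975) did for sequence alignment.

Sec.~1 presents the algorithm for one-to-one matching. Sec.~2 extends it to $1$-to-$n$ matching, full matching, and transportation problems, and Sec.~3 adds balance constraints. The proofs are collected in Sec.~4, except for the bound for real costs, which is proved in Sec.~5.

\section{One-to-one matching}

Let $X_1\le\cdots\le X_K$ and $Y_1\le\cdots\le Y_L$ be the scores of the treated and the control subjects, and put $N=K+L$. We also call the treated subjects rows and the controls columns. A matching is any set of disjoint pairs $(i,j)$, possibly empty. For a convex function $\varphi$, the costs $C_{ij}=\varphi(X_i-Y_j)$ satisfy (\ref{monge}).

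It is convenient to work with rewards instead of costs. Our basic problem is to maximize $\sum_{(i,j)\in\mathcal M}w_{ij}$ over all matchings $\mathcal M$, where the real numbers $w_{ij}$, of either sign, satisfy
\begin{equation}\label{super}
w_{ij}+w_{i'j'}\ge w_{ij'}+w_{i'j}\quad\mbox{for } i<i',\ j<j'.
\end{equation}
The matrix is never stored. Evaluating one entry counts as one operation, as does an arithmetic operation or a comparison.

Condition (\ref{super}) is preserved when we add a constant to a row or a column, repeat or delete a row or a column, or reverse the order of both the rows and the columns. In particular, if discarding the $i$-th treated subject costs $\lambda_i$ and discarding the $j$-th control costs $\mu_j$, then the total cost is minimized by solving the basic problem for $w_{ij}=\lambda_i+\mu_j-C_{ij}$.

A caliper fits the same scheme. Call $(i,j)$ admissible if $|X_i-Y_j|\le c(X_i,Y_j)$, where $c\ge0$ is Lipschitz with constant $1$ in each argument. The functions $x-y\pm c(x,y)$ are nondecreasing in $x$ and nonincreasing in $y$. Hence the admissible pairs are those with $\ell_i<j\le\ell'_i$, where
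$$\ell_i=\#\{j: Y_j<X_i-c(X_i,Y_j)\},\quad \ell'_i=\#\{j: Y_j\le X_i+c(X_i,Y_j)\}.$$
Both sequences are nondecreasing and can be computed in $O(N)$ operations. Put
$$E_{ij}=(\ell_i+1-j)_+ +(j-\ell'_i)_+,$$
where $t_+=\max\{t,0\}$. Each summand is a convex function of the difference of two nondecreasing sequences, so $E$ satisfies (\ref{monge}). It vanishes on admissible pairs and is at least $1$ on the others. So the caliper is enforced by subtracting a large multiple of $E$ from $w$. For example, if $H>N\max|C_{ij}|$ then the optimal matchings for
\begin{equation}\label{maxopt}
w_{ij}=H-C_{ij}-2HE_{ij}
\end{equation}
are exactly the admissible matchings that have the maximal number of pairs and, subject to that, the minimal cost.

\subsection{The main algorithm}

Let $D(i,j)$ be the optimal reward for the rows $i,\dots,K$ and the columns $j,\dots,L$. It is zero if $i=K+1$ or $j=L+1$. The nonnegative differences
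$$\alpha(i,j)=D(i,j)-D(i+1,j),\qquad \beta(i,j)=D(i,j)-D(i,j+1)$$
are the contributions of the first row and of the first column of this subproblem.

The following procedure compares $\beta(1,1)$ with a given price $p\ge0$. At each moment one subject, the holder, asks a price: $v$ if it is a column and $u$ if it is a row. The holder goes through the opposite group until it finds a subject whose reward with it covers the price. That subject is \emph{accepted}: it becomes the new holder and asks the remainder of the reward.

\medskip
\noindent{\bf Algorithm A.}
\begin{lstlisting}
$i:=1$; $j:=1$; $v:=p$; holder := column
while ($i\le K$ and $j\le L$)
   if (holder = column)
      if ($w_{ij}>v$)
         $u:=w_{ij}-v$; holder := row
      end if
   else
      if ($w_{ij}\ge u$)
         $v:=w_{ij}-u$; holder := column
      end if
   end if
   if (holder = column) $i:=i+1$ else $j:=j+1$
end while
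return ($j>L$)
\end{lstlisting}

Each iteration increases $i+j$, so there are fewer than $N$ iterations.

\begin{theorem}\label{thtest}
Under $(\ref{super})$, Algorithm~A returns ``true'' if and only if $\beta(1,1)>p$.
\end{theorem}

The proof is given in Subsection~4.1.

Now let $U>0$ be a bound for all $|w_{ij}|$, and fix $m$ with $1\le m<L$. We want to divide the rows between the columns $1,\dots,m$ and the columns $m+1,\dots,L$. Introduce an auxiliary column $z$ with the rewards
$$z_i=w_{im}+3U,$$
and offer it to both sides. Let $P_i$ be the contribution of the first column in the matrix with the rows $i,i-1,\dots,1$ and the columns $z,m,m-1,\dots,1$. Let $Q_i$ be the contribution of the first column in the matrix with the rows $i,\dots,K$ and the columns $z,m+1,\dots,L$. Both matrices satisfy (\ref{super}). So each condition $P_i>p$ or $Q_i>p$ is checked by one run of Algorithm~A.

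We will see that $P_i$ is nondecreasing, $Q_i$ is nonincreasing, and the rows should be divided where these sequences cross. The crossing is found by bisecting the row index and the price together. The parameter $\delta>0$ is the price resolution. In each recursive call the rows and the columns are renumbered from $1$, and $K$, $L$, $P_i$, $Q_i$ refer to that call.

\medskip
\noindent{\bf Algorithm B.}
\begin{lstlisting}
function match(rows $1,\dots,K$; columns $1,\dots,L$)
   if ($K=0$) return
   if ($L=1$)
      find $i$ maximizing $w_{i1}$
      if ($w_{i1}>0$) output the pair $(i,1)$
      return
   end if
   $m:=\lfloor L/2\rfloor$; $i_0:=0$; $i_1:=K+1$
   $p_0:=0$; $p_1:=\delta\lceil 4U/\delta\rceil$
   while ($i_1-i_0>1$)
      $i:=\lfloor (i_0+i_1)/2\rfloor$
      if ($p_1-p_0>\delta$)
         $p:=\delta\lflo or (p_0+p_1)/(2\delta)\rfloor$
         if ($P_i>p$ and $Q_i>p$) $p_0:=p$
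         if ($P_i\le p$ and $Q_i\le p$) $p_1:=p$
         if ($P_i\le p$ and $Q_i>p$) $i_0:=i$
         if ($P_i>p$ and $Q_i\le p$) $i_1:=i$
      else
         if ($P_i>p_0$ and $Q_i\le p_1$) $i_1:=i$ else $i_0:=i$
      end if
   end while
   match(rows $1,\dots,i_0$; columns $1,\dots,m$)
   match(rows $i_0+1,\dots,K$; columns $m+1,\dots,L$)
end function
\end{lstlisting}

\begin{theorem}\label{thmain}
Let $(\ref{super})$ hold, $|w_{ij}|\le U$, and $0<\delta\le U$. Algorithm~B takes
$$O(N\log N\log(NU/\delta))$$
operations and $O(N)$ memory. The reward of its matching is within $\delta K\lceil\log_2L\rceil$ of the optimum. If all $w_{ij}$ and $U$ are integers and $\delta=1$, then the matching is optimal.
\end{theorem}

The proof is given in Subsection~4.1.

\subsection{Real costs}

The dependence on the size and the precision of the rewards can be removed altogether.

\begin{theorem}\label{threal}
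For arbitrary real rewards satisfying $(\ref{super})$, an optimal matching can be found deterministically in
$$N\,2^{O(\sqrt{\log N\log\log N})}=N^{1+o(1)}$$
operations. The rewards are only added, subtracted, and compared.
\end{theorem}

The proof is given in Sec.~5. We do not know whether the factor $N^{o(1)}$ can be replaced by a power of $\log N$. The results of the next two sections are proved for integer data only.

\section{$1$-to-$n$ matching and transportation}

Suppose now that a subject may be used several times. We look for a matrix $x$ of nonnegative integers, with row sums $r_i\le A_i$ and column sums $s_j\le B_j$, which minimizes
\begin{equation}\label{transport}
\Phi(x)=\sum_{i,j}C_{ij}x_{ij}+\sum_if_i(r_i)+\sum_jg_j(s_j).
\end{equation}
Here $f_i$ and $g_j$ are convex integer-valued functions on $\{0,\dots,A_i\}$ and $\{0,\dots,B_j\}$, evaluated in one operation. This is a discrete form of unbalanced optimal transport.

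\begin{theorem}\label{thtransport}
Let the integer matrix $C$ satisfy $(\ref{monge})$. Let $U$ bound the absolute values of the $C_{ij}$, of the capacities $A_i$ and $B_j$, and of the increments of the $f_i$ and $g_j$. Then a minimizer of $(\ref{transport})$ with $O(N)$ nonzero entries can be found in
$$O(N\log N\log^2(NU))$$
operations. If each $f_i$ and $g_j$ is given by a bounded number of linear pieces, then $O(N\log N\log(NU))$ operations suffice. Under the additional constraint $\sum_{i,j}x_{ij}=k$, these bounds are multiplied by $O(\log(NU))$.
\end{theorem}

The proof is given in Subsection~4.2.

Here are the consequences for the usual designs. We assume integer costs $0\le C_{ij}=\varphi(X_i-Y_j)\le U$ and a Lipschitz caliper. Several criteria are ordered by giving each a weight which outweighs all the later ones, the penalty $E_{ij}$ coming first. These weights are polynomial in $NU$ and do not affect the bounds.

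\medskip\noindent
{\bf Optimal maximal matching.} By (\ref{maxopt}), the cheapest of the matchings with the maximal number of pairs is found in $O(N\log N\log(NU))$ operations.

\medskip\noindent
{\bf A prescribed number of pairs.} With unit capacities, Theorem~\ref{thtransport} gives the cheapest matching with exactly $k$ pairs in $O(N\log N\log^2(NU))$ operations.

\medskip\noindent
{\bf $1$-to-$n$ matching.} Take $A_i=n\le L$, $B_j=1$, $f_i(r)=-H_1\min\{r,1\}$, and $g_j(s)=-H_2s$ with large weights $H_1\gg H_2$. The solution maximizes the number of matched treated subjects, then the number of matched controls, and then minimizes the cost. It takes $O(N\log N\log(NU))$ operations for any $n$.

\medskip\noindent
{\bf Full matching.} Let each matched set consist of one treated subject and at most $n_1$ controls, or of one control and at most $n_2$ treated subjects. Take $A_i=n_1\le L$, $B_j=n_2\le K$, and $f_i(r)=g_j(r)=-H\min\{r,1\}$ with a large $H$. Go through the nonzero entries of the solution and decrease each by the current value of $\min\{x_{ij},r_i-1,s_j-1\}$. This loses no subject, does not increase the cost, and leaves sets of the required form. We obtain the cheapest full matching among those that retain the most subjects, again in $O(N\log N\log(NU))$ operations.

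\section{Matching under balance constraints}

One often requires the matched groups to agree in covariates other than the score. Fine balance (Rosenbaum et al., 2007) means equal counts in every category of a nominal variable. Mean balance (Zubizarreta, 2012) is expressed by linear inequalities in the indicators of being matched. A Lagrange multiplier for either kind of constraint adds a constant to each row and each column of $w$, so it preserves (\ref{super}). This leads to the following result.

\begin{theorem}\label{thbalance}
Let integer rewards satisfy $(\ref{super})$ and $|w_{ij}|\le U$. Each of the following can be done in time $N(J+\log(NU))^{O(1)}$.

{\rm(a)} Given a partition of the subjects into $J$ categories, find a matching of maximal reward among those that contain equally many treated and control subjects of each category.

{\rm(b)} Let each subject $s$ have a vector $\xi_s\in\mathbb Z^J$ with entries of absolute value at most $\Xi\le U$, and let $\xi(\mathcal M)$ be the sum of these vectors over the subjects matched in $\mathcal M$. Let $t\in\mathbb Z^J$ have entries of absolute value at most $NU$, and let some matching satisfy $\xi(\mathcal M)\le t$. Find a matching whose reward is not less than that of any such matching, and which violates each of the $J$ inequalities by at most $2J^2\Xi$.
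\end{theorem}

The proof is given in Subsection~4.3. The violation in (b) does not depend on $N$; in terms of means over $k$ pairs it is $O(J^2\Xi/k)$. Unlike the preceding algorithms, this one uses the ellipsoid method, in dimension $O(J)$.

\section{Proofs of optimality}

\subsection{Proofs for Algorithms A and B}

If a matching contains $(i,j')$ and $(i',j)$ with $i<i'$ and $j<j'$, then by (\ref{super}) we may replace these pairs by $(i,j)$ and $(i',j')$. This exchange increases the sum of the products of the paired indices, so it can be repeated only finitely many times. Hence every subproblem has an optimal matching that preserves the order.

\begin{lemma}\label{local}
For $i\le K$ and $j\le L$, put $a=\alpha(i,j+1)$ and $b=\beta(i+1,j)$. Then
\begin{equation}\label{rule}
\alpha(i,j)=\max\{w_{ij}-b,\,a\},\qquad \beta(i,j)=\max\{w_{ij}-a,\,b\},
\end{equation}
and
\begin{equation}\label{zero}
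\mbox{if } w_{ij}<a+b \mbox{ then } \min\{a,b\}=0.
\end{equation}
\end{lemma}

\noindent{\bf Proof.}
Put $d=D(i,j)-D(i+1,j+1)$. An order-preserving matching for the subproblem $(i,j)$ omits row $i$, omits column $j$, or pairs them. Therefore
$$d=\max\{w_{ij},a,b\}.$$

We also have $d\ge a+b$, that is,
\begin{equation}\label{shapley}
D(i,j)+D(i+1,j+1)\ge D(i+1,j)+D(i,j+1).
\end{equation}
This is Shapley's inequality, and we recall the argument. Let $\mathcal M_1$ and $\mathcal M_2$ attain $D(i+1,j)$ and $D(i,j+1)$. Consider the maximal path, possibly empty, which starts at row $i$ and uses pairs of $\mathcal M_2$ and $\mathcal M_1$ alternately. It enters columns only by pairs of $\mathcal M_2$, so it misses column $j$. Exchange the pairs of this path between the two matchings. We get two matchings with the same total reward, and the second contains neither row $i$ nor column $j$. This gives (\ref{shapley}).

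Since $a,b\ge0$, it follows that $d=\max\{w_{ij},a+b\}$. Now (\ref{rule}) follows from $\alpha(i,j)=d-b$ and $\beta(i,j)=d-a$. If $w_{ij}<a+b$, then the two expressions for $d$ give $\max\{a,b\}=a+b$, which is (\ref{zero}).

\medskip\noindent
{\bf Proof of Theorem~\ref{thtest}.}
Throughout the algorithm, a column holder has $v\ge0$ and a row holder has $u>0$. Attach to the current state the statement
$$\beta(i,j)>v\ \mbox{ if the holder is a column},\qquad \alpha(i,j)<u\ \mbox{ if it is a row}.$$
We show that an iteration does not change its truth value. Let $a$ and $b$ be as in Lemma~\ref{local}.

If the holder is a column and $w_{ij}\le v$, then by (\ref{rule}) the inequality $\beta(i,j)>v$ is equivalent to $b>v$. If the holder is a row and $w_{ij}<u$, then $\alpha(i,j)<u$ is equivalent to $a<u$. In both cases we get the statement of the next state.

In the remaining cases the holder changes, and we have $u>0$, $v\ge0$, and $u+v=w_{ij}$. Then
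\begin{equation}\label{implies}
b>v\quad\mbox{implies}\quad a<u.
\end{equation}
Indeed, otherwise $a$ and $b$ would be positive with $a+b>w_{ij}$, contrary to (\ref{zero}). By (\ref{rule}), $\beta(i,j)>v$ means that $a<u$ or $b>v$, and by (\ref{implies}) this is equivalent to $a<u$. Similarly, $\alpha(i,j)<u$ means that $b>v$ and $a<u$, which is equivalent to $b>v$. Again these are the statements of the next states.

If the algorithm stops with $i=K+1$, then the holder is a column and the statement $0>v$ is false. If it stops with $j=L+1$, then the holder is a row and the statement $0<u$ is true. The initial statement was $\beta(1,1)>p$. This completes the proof.

\medskip
Fix $m$ as in Subsection~1.1. For $0\le i\le K$, let $F(i)$ be the optimal reward for the rows $1,\dots,i$ and the columns $1,\dots,m$ plus the optimal reward for the remaining rows and columns. Since an optimal matching can be chosen to preserve the order, $\max_iF(i)=D(1,1)$.

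\begin{lemma}\label{split}
The sequence $P_i$ is nondecreasing, the sequence $Q_i$ is nonincreasing, and both lie in $[U,4U]$. For $1\le i\le K$,
\begin{equation}\label{difference}
F(i)-F(i-1)=(z_i-P_i)_+-(z_i-Q_i)_+.
\end{equation}
\end{lemma}

\noindent{\bf Proof.}
Put $a_i=\alpha(i,m+1)$ and $Q_{K+1}=0$. Deleting a row destroys at most one pair, so $0\le a_i\le U$. Also $2U\le z_i\le4U$. Lemma~\ref{local}, applied to the matrix with the columns $z,m+1,\dots,L$, gives
$$Q_i=\max\{z_i-a_i,\,Q_{i+1}\}.$$
This proves the monotonicity and the bounds for $Q_i$.

If $z_i-a_i\ge Q_{i+1}$, then $a_i=z_i-Q_i$. Otherwise $Q_{i+1}>z_i-a_i>0$, so $a_i=0$ by (\ref{zero}), and $Q_i>z_i$. In either case the contribution of row $i$ to the right part is $a_i=(z_i-Q_i)_+$. Reversing both orders, we get the assertions on $P_i$ and find that the contribution of row $i$ to the left part is $(z_i-P_i)_+$. The difference of the two contributions is $F(i)-F(i-1)$.

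\medskip\noindent
{\bf Proof of Theorem~\ref{thmain}.}
The while-loop maintains the following relations for the rows $h=1,\dots,K$:
\begin{gather}
\max\{P_h,Q_h\}>p_0,\qquad \min\{P_h,Q_h\}\le p_1,\label{inv1}\\
P_h<Q_h\ \mbox{ if } h\le i_0,\qquad P_h>Q_h-\delta\ \mbox{ if } h\ge i_1.\label{inv2}
\end{gather}
They hold initially by Lemma~\ref{split}. If $P_i$ and $Q_i$ both exceed $p$, then $P_h>p$ for $h\ge i$ and $Q_h>p$ for $h\le i$. This justifies $p_0:=p$. If neither exceeds $p$, then $P_h\le p$ for $h\le i$ and $Q_h\le p$ for $h\ge i$. This justifies $p_1:=p$. If $p$ separates $P_i$ from $Q_i$, then (\ref{inv2}) is preserved because $P_h-Q_h$ is nondecreasing.

It remains to consider $p_1-p_0=\delta$. If $P_i>p_0$ and $Q_i\le p_1$, then $P_i>Q_i-\delta$. Otherwise (\ref{inv1}) gives $P_i\le p_0<Q_i$ or $P_i\le p_1<Q_i$. So (\ref{inv2}) is preserved here too.

At the end $i_1=i_0+1$. By (\ref{difference}) and (\ref{inv2}), the increments $F(h)-F(h-1)$ are nonnegative for $h\le i_0$ and less than $\delta$ for $h>i_0$. Hence the division at $i_0$ loses at most $\delta K$. For integer rewards and $\delta=1$, the latter increments are nonpositive and nothing is lost. The calls at one depth of the recursion have disjoint sets of rows, divisions occur at $\lceil\log_2L\rceil$ depths, and the calls with one column are solved exactly. This proves the assertions on the reward.

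Each iteration of the loop halves, up to rounding, either $i_1-i_0$ or $(p_1-p_0)/\delta$. So one call makes $O(\log(NU/\delta))$ runs of Algorithm~A, each linear in the size of that call. The sizes at one depth sum to at most $N$, which gives the number of operations. A call needs to store only a bounded number of variables. This completes the proof.

\subsection{Proof for the transportation problem}

{\bf Proof of Theorem~\ref{thtransport}.}
Write $f_i'(t)=f_i(t)-f_i(t-1)$, and define $g_j'$ in the same way. Replace row $i$ by $A_i$ consecutive copies and column $j$ by $B_j$ consecutive copies. Give the $t$-th copy of row $i$ and the $t'$-th copy of column $j$ the reward
$$-C_{ij}-f_i'(t)-g_j'(t').$$
This matrix satisfies (\ref{super}). By convexity, the cheapest way to use $r$ copies of a subject is to use its first $r$ copies. Hence an optimal matching of the copies gives a minimizer of (\ref{transport}). We run Algorithm~B with $\delta=1$ on the copies, without listing them.

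A subproblem consists of an interval of row copies and an interval of column copies. Its size $N'$ is the number of original subjects represented in it. We always take $m$ to be the last copy of the middle original column, and we stop dividing when one original column is left. The depth is $O(\log N)$. Disjoint subproblems, of which there are at most $L$, have total size $O(N)$, since two adjacent intervals share at most one original row. There are at most $NU$ copies, so a division still needs $O(\log(NU))$ runs of Algorithm~A.

We claim that one run takes $O(N'\log(NU))$ operations. The run passes through $O(N')$ blocks, a block being formed by the copies of one row $i$ and one column $j$. The auxiliary column is treated as a separate subject with one copy. At the current cell, complete the price of the holder to a pair $(u,v)$ whose sum is the reward of that cell. A row copy is accepted if $u>0$, and a column copy is accepted if $v\ge0$. Passing to the next row leaves $v$ unchanged, and passing to the next column leaves $u$ unchanged. Therefore
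$$\hat u=u+f_i'(t)\quad\mbox{and}\quad\hat v=v+g_j'(t'),$$
whose sum is $-C_{ij}$, are constant within the block. The acceptable copies are those with $f_i'(t)<\hat u$ and with $g_j'(t')\le\hat v$. They form two intervals, which can be found by bisection, whichever way the copies are ordered.

The run takes acceptable row and column copies in turn. Suppose that it enters the block with a column holder, and that $n_1$ acceptable row copies and $n_2$ acceptable column copies are still to be examined. If $n_1\le n_2$, it exhausts the row copies after accepting $n_1$ copies of each kind. Otherwise it exhausts the column copies after accepting $n_2+1$ row copies and $n_2$ column copies. The case of a row holder is symmetric. In each case the state on leaving the block is known, which proves the claim.

With one original column, the reward has the form $\rho+\gamma$, where $\rho$ depends on the row copy and $\gamma$ on the column copy. It is optimal to take the $\kappa$ best copies of each kind, where $\kappa$ is the number of $t$ for which the $t$-th largest $\rho$ and the $t$-th largest $\gamma$ have a positive sum. By integrality,
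$$\kappa=\max_{y\in\mathbb Z}\,\min\big\{\#\{\rho\ge y\},\ \#\{\gamma\ge1-y\}\big\}.$$
The two counts are monotone in opposite directions. So bisection in $y$ finds $\kappa$, and further bisections find the $\kappa$ best copies. This takes $O(N'\log^2(NU))$ operations and produces $O(N')$ nonzero entries.

Summing over the subproblems gives the first bound. For a bounded number of linear pieces, the interval of copies satisfying a threshold condition is found in $O(1)$ operations, which gives the second bound.

\medskip
Now let $V(k)$ be the minimum of $\Phi$ under $\sum x_{ij}=k$, where $0\le k\le\min\{\sum A_i,\sum B_j\}$. Let $x'$ and $x''$ attain $V(k')$ and $V(k'')$, and let $k=\theta k'+(1-\theta)k''$ with $0\le\theta\le1$. Denote by $R_i$ and $S_j$ the cumulative row and column sums of $\theta x'+(1-\theta)x''$. For $0<\tau\le1$, let $x^\tau_{ij}$ be the number of the points $\tau,\tau+1,\dots,\tau+k-1$ that lie in
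$$(R_{i-1},R_i]\cap(S_{j-1},S_j].$$

For uniformly distributed $\tau$, the mean of $x^\tau_{ij}$ is the length of this intersection. These lengths form the north-west corner plan, which minimizes $\sum C_{ij}x_{ij}$ among nonnegative real matrices with the same margins (Hoffman, 1963). Each margin of $x^\tau$ is the floor or the ceiling of its mean. So $x^\tau$ is feasible, and the convexity of $f_i$ and $g_j$ gives
\begin{equation}\label{round}
V(k)\le{\bf E}\,\Phi(x^\tau)\le\theta V(k')+(1-\theta)V(k'').
\end{equation}
In particular, $V$ is convex. Its increments are integers bounded by a polynomial in $NU$.

For $\lambda\in\mathbb Z+\frac12$, the function $V(k)-\lambda k$ has a unique minimizer $k(\lambda)$, which is nondecreasing in $\lambda$. We obtain it, with a corresponding matrix, by solving the unconstrained problem with the costs $C_{ij}-\lambda$, after doubling all costs and penalties. In $O(\log(NU))$ steps, bisection finds an integer $\lambda$ with
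$$k'=k(\lambda-\tfrac12)\le k\le k(\lambda+\tfrac12)=k''.$$
All increments of $V$ between $k'$ and $k''$ equal $\lambda$. Hence both inequalities in (\ref{round}) are equalities, and $x^\tau$ is optimal for almost every $\tau$. Since $x^\tau=x^1$ for all $\tau$ close enough to $1$, the matrix $x^1$ is optimal. It is the north-west corner plan for the cumulative margins $\lfloor R_i\rfloor$ and $\lfloor S_j\rfloor$, and is computed in $O(N)$ operations. This completes the proof.

\subsection{Proof for the balance constraints}

We use two known results. For a rational polytope in $\mathbb R^d$ whose vertices have encoding length at most $l$, linear optimization and separation reduce to each other in time polynomial in $d$, $l$, and the length of the query (Gr\"otschel et al., 1988, Theorem~6.4.9). A fractional circulation on $M$ arcs can be rounded, each value up or down, to an integer circulation of no greater linear cost in $O(M\log M)$ operations (Kang and Payor, 2015).

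\medskip\noindent
{\bf Proof of Theorem~\ref{thbalance}.}
In this proof, ``polynomial'' means polynomial in $J+\log(NU)$. The constraints in (a) are $2J$ inequalities of the type in (b), so we begin with (b). Let $\Pi\subset\mathbb R^{J+1}$ be the convex hull of the points $(\xi(\mathcal M),w(\mathcal M))$, where $w(\mathcal M)$ is the reward of $\mathcal M$. The vertices of $\Pi$ have polynomial encoding length.

Maximizing a linear form $(\lambda,\lambda_0)$ over $\Pi$ is the basic problem for the rewards
$$\lambda_0w_{ij}+\langle\lambda,\xi_{{\rm row}\,i}\rangle+\langle\lambda,\xi_{{\rm column}\,j}\rangle.$$
They satisfy (\ref{super}) if $\lambda_0\ge0$, and satisfy it after reversing the columns if $\lambda_0<0$. After clearing denominators, Algorithm~B is thus an optimization oracle for $\Pi$. This gives separation for $\Pi$, hence for $\Pi\cap\{\xi\le t\}$. So we can maximize the last coordinate over this intersection with polynomially many calls to Algorithm~B, on numbers of polynomial length.

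Keep all the matchings returned by these calls. Every answer of the oracle is also a correct answer for the convex hull of the returned points. Therefore the computed maximizer lies in that hull. A basic optimal solution of a linear program of polynomial size now gives a convex combination of at most $J+1$ matchings which satisfies $\xi\le t$ on average. Its mean reward is not less than the reward of any matching satisfying the constraints.

For (a), introduce a vertex for each category. Draw arcs from each category to its treated subjects, along the pairs used in the combination, and from each control to its category. By balance, the combination defines a circulation with values in $[0,1]$ on $O(JN)$ arcs. Round it with the cost $-w_{ij}$ on the pair $(i,j)$. The result is a finely balanced matching with at least the mean reward, so it is optimal.

For (b), we merge the matchings two at a time, as is common in budgeted matching (see Grandoni et al., 2014). Let $\mathcal M_1$ and $\mathcal M_2$ have the weights $\theta_1$ and $\theta_2$. The components of their symmetric difference are paths and cycles, and any set of components can be switched in $\mathcal M_1$. Switching a component $e$ changes $\xi$ by a vector $d_e$ with entries of absolute value at most $2\Xi$, because only the ends of a path enter or leave the matching. The weighted average of the two matchings corresponds to switching every component by the fraction $y_e=\theta_2/(\theta_1+\theta_2)$.

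Process the components one by one, keeping the vectors $d_e$ of the processed components with $0<y_e<1$ linearly independent. When a new component creates a linear dependence, change $y$ along it, in a direction which does not decrease the reward, until some coordinate reaches $0$ or $1$. This preserves $\sum y_ed_e$ and restores independence. The processed fractional coordinates are the unique solution of a linear system of polynomial encoding length, so each step takes polynomial time.

At the end at most $J$ coordinates are fractional. Round each in a direction which does not decrease the reward, and give the resulting matching the weight $\theta_1+\theta_2$. The mean of each coordinate of $\xi$ changes by at most $2J\Xi$. After at most $J$ merges one matching remains, and it has the required properties. This completes the proof.

\section{Complexity for real costs}

To prove Theorem~\ref{threal}, we compute $\beta(1,1)$ exactly by following the run of Algorithm~A for the unknown price $p=\beta(1,1)$. This is the idea of parametric search (Megiddo, 1979). Used directly, it would need a separate test at each of the $N$ steps. We will show that runs with different prices are ordered, so that long stretches of the unknown run can be found by bisection.

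Extend $w$ to all $i,j\ge1$ by repeating the last row and the last column. A \emph{position} is a cell $(i,j)$ together with the type of the holder. As in Subsection~4.2, keep both prices, with $u+v=w_{ij}$ at the current cell. The rules of Algorithm~A then read as follows.
\begin{itemize}
\item With a column holder, move right if $v<w_{ij}$, and down otherwise.
\item With a row holder, move right if $v<0$, and down otherwise.
\end{itemize}
A move right increases $j$, preserves $u$, and leaves a row holder. A move down increases $i$, preserves $v$, and leaves a column holder. We call the resulting sequence of moves a \emph{walk}. It may start at any position and with any real price $v=p$.

Along a fixed sequence of moves, every test has the form $p<{\rm const}$. Hence the prices that produce a given walk of $n$ steps form an interval $[p_-,p_+)$, possibly unbounded, whose ends are computed from the walk in $O(n)$ operations. We call the finite left ends \emph{critical} for the given position and length. The walk for all prices slightly below $p$ is obtained by starting from $p$ and replacing $<$ by $\le$ in the rules.

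Let $t_k$ be the number of moves down among the first $k$ moves. The \emph{rank} of a walk of length $n\ge1$ is $t_{n-1}+t_n$. It is $0$ for very low prices and $2n-1$ for very high prices.

\begin{lemma}\label{order}
For a fixed starting position and length, the rank is nondecreasing in the price, and two walks of the same rank coincide.
\end{lemma}

\noindent{\bf Proof.}
Run the walks for $p<p'$ simultaneously, marking the second by primes. Their cells always satisfy $i+j=i'+j'$. We prove by induction that
$$i\le i'\quad\mbox{and}\quad\Delta:=u+v'-w_{ij'}>0.$$
At the start, $\Delta=p'-p$.

Suppose that the walks are at the same cell. Then $v'-v=\Delta>0$. If their holders are of the same type, they compare their prices with the same number. So it cannot happen that the first moves down and the second moves right.

If the holders are of different types, the walks have just come from different cells, the first by a move down and the second by a move right. Thus neither the current row nor the current column is the starting one. The first walk entered this column by a move right and then moved down, so $v\ge0$. The second entered this row by a move down and then moved right, so $u'>0$. We get $0\le v<v'<w_{ij}$. Consequently the first walk now moves right and the second moves down.

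Thus $i\le i'$ is preserved, since at different cells we have $i<i'$ before the step. A move right of the first walk or a move down of the second does not change $\Delta$. A move down of the first adds
$$(w_{i+1,j}-w_{i+1,j'})-(w_{ij}-w_{ij'}),$$
which is nonnegative by (\ref{super}) because $j\ge j'$. A move right of the second adds
$$(w_{i',j'+1}-w_{i'j'})-(w_{i,j'+1}-w_{ij'}),$$
which is nonnegative because $i'\ge i$. If both of these moves occur in one step, then $i<i'$, and we may perform them one after the other. This completes the induction.

So $t_k\le t'_k$ for all $k$. Moreover, walks that meet after being apart separate again at the very next step. Equal ranks mean that $t_{n-1}=t'_{n-1}$ and $t_n=t'_n$, which is therefore possible only if the walks have never been apart.

\begin{lemma}\label{search}
Let $n=q^h$ with integers $q\ge2$ and $h\ge0$, and let $\Lambda=\lceil\log_2(4n)\rceil$. Let $p^*$ be an unknown critical price for a given position and the length $n$. If each question ``is $p^*\ge y$?'' can be answered in $O(n)$ operations, then $p^*$ can be found in $O(nq\Lambda^h)$ operations.
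\end{lemma}

\noindent{\bf Proof.}
For $h=0$ there is only one critical price. Let $h\ge1$. We determine the walk for $p^*$ in $q$ successive pieces of length $n'=n/q$. At the start of a piece we know the position and a number $d$ such that the current price is $p^*+d$.

For $e=1,\dots,2n'-1$, let $y_e$ be the least price for which the walk of length $n'$ from this position has rank at least $e$. It exists by Lemma~\ref{order} and the form of the price intervals, and it is critical. We have $y_e\ge y$ if and only if the walk for prices slightly below $y$ has rank less than $e$. This is checked in $O(n')$ operations. So any single $y_e$ can be found by a recursive call with $h-1$ in place of $h$.

By bisection find the largest $e$ with $p^*+d\ge y_e$. This takes at most $\Lambda$ recursive calls and $\Lambda$ questions about $p^*$. If there is no such $e$, all moves of the piece go right. Otherwise the walks for $y_e$ and for $p^*+d$ both have rank $e$, and they coincide by Lemma~\ref{order}. Running the former gives the piece and the next value of $d$. When all the pieces are known, $p^*$ is the left end of the price interval of the whole walk.

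The number $T_k$ of operations for the length $q^k\le n$ thus satisfies
$$T_0=O(1),\qquad T_k\le q\Lambda\,\big(T_{k-1}+O(q^k)\big).$$
Dividing by $q^k$ and summing a geometric series with ratio $\Lambda\ge2$, we get $T_h=O(q^{h+1}\Lambda^h)$.

\medskip\noindent
{\bf Proof of Theorem~\ref{threal}.}
Suppose that $\beta(1,1)>0$. By Theorem~\ref{thtest}, Algorithm~A gives different answers for $p=\beta(1,1)$ and for slightly smaller prices. So $\beta(1,1)$ is critical for the initial position and any length $n\ge N$. The question whether $\beta(1,1)\ge y$ is trivial for $y\le0$. For $y>0$ it is answered by one run for prices slightly below $y$. For large $N$ take
$$q=2^{\lceil\sqrt{\log_2N\log_2\log_2N}\,\rceil},\qquad h=\lceil\log_qN\rceil.$$
Then $N\le q^h\le qN$, and Lemma~\ref{search} finds $\beta(1,1)$ in $N2^{O(\sqrt{\log N\log\log N})}$ operations.

By (\ref{super}), the difference $w_{ij}-w_{i1}$ lies between $w_{1j}-w_{11}$ and $w_{Kj}-w_{K1}$. So we may take for $U$ three times the largest absolute value in the first column, the first row, and the last row. The case $U=0$ is trivial.

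The numbers $P_i$ and $Q_i$ are positive by Lemma~\ref{split}, so each can be computed exactly as above. With $O(\log N)$ such computations, bisection finds the largest $i_0$ with $P_{i_0}<Q_{i_0}$; we put $i_0=0$ if there is none. By (\ref{difference}), this $i_0$ maximizes $F$. Use it in place of the while-loop of Algorithm~B. The recursion has depth $O(\log N)$, and the sizes at one depth sum to at most $N$. The additional factor $O(\log^2N)$ is absorbed by the stated bound. This completes the proof.

\end{document}
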